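\documentclass[12pt]{article}
\usepackage{amsmath,amsthm,amssymb,bm}
\usepackage[authoryear]{natbib}
\usepackage[margin=1.1in]{geometry}
\numberwithin{equation}{section}
\newtheorem{thm}{Theorem}
\newtheorem{lem}{Lemma}
\newtheorem*{caputo}{Caputo's Theorem}
\newcommand{\E}{\mathcal{E}}
\newcommand{\N}{\mathcal{N}}
\newcommand{\G}{\mathbb{G}_n}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\newcommand{\one}{\mathbf{1}}
\DeclareMathOperator{\Var}{Var}
\DeclareMathOperator{\tr}{tr}

\begin{document}

\begin{center}
\LARGE Parameter Expansion and Least Favorable Directions in Gaussian Copula Factor Models
\end{center}
\begin{center}
Claude\\
Autonomous unpublished manuscript
\end{center}

\begin{abstract}
Copula factor models for mixed data are fitted by Gibbs sampling under the extended rank likelihood, often with a parameter expansion that rescales each latent variable. We determine how many sweeps these samplers need to recover the posterior of the loadings, and what they return if stopped earlier. The answer is governed by semiparametric efficiency. The number of sweeps stays bounded as the sample size $n$ grows if and only if the expansion contains the least favorable directions for the margins. Otherwise it has exact order $n$ or $n^2$, and shorter runs settle on a normal distribution with a random center and too small a variance. For continuous data rescaling reduces $n^2$ sweeps to $O(1)$, but one ordinal variable can remove this gain. We introduce an expansion at a random hinge which costs $O(n)$ per variable, preserves the posterior exactly, and needs $O(1)$ sweeps for every combination of continuous and ordinal margins. The results hold in fixed dimension and from warm starts.
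\end{abstract}

\section{Introduction}

Factor models are a standard summary of dependence among many measurements, and copulas allow them to be used when the measurements are on different scales. The Gaussian copula factor model of \cite{murray} is
\begin{equation}
\bm z_i=\bm\Lambda\bm\eta_i+\bm\epsilon_i,\qquad y_{ij}=g_j(z_{ij}),\qquad 1\le i\le n,\quad 1\le j\le p,\label{eq:model}
\end{equation}
where $\bm\Lambda$ is a $p\times k$ matrix of loadings, $\bm\eta_i$ and $\bm\epsilon_i$ are independent standard normal vectors, and the $g_j$ are unknown nondecreasing functions. The extended rank likelihood of \cite{hoff} removes the $g_j$ by using only the ordering within each variable. This likelihood is an $np$-dimensional integral, so in practice inference rests on a Gibbs sampler which imputes the $z_{ij}$.

That sampler has an evident weakness. The order constraints let a quantile of the latent values move by about $1/n$ in a sweep, whereas its posterior spread is about $n^{-1/2}$. Slow mixing of this kind is well documented \citep{cowles,ks}. \cite{murray} add one working scale for each variable, in the manner of \cite{liuwu} and \cite{meng}, and report large gains in effective sample size. The gains call for an explanation. The slow part of the chain is an entire monotone function for each variable, and rescaling moves it in only one direction.

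The same paper raises what appears to be a separate question, the semiparametric efficiency of the method for mixed margins. We show that the efficiency calculation determines the behavior of the sampler. A run of $T$ sweeps treats as known every feature of the margins that it cannot move in $T$ sweeps. It gives the right answer exactly when the features it can move include the least favorable ones. This yields the exact order of the mixing time for the loadings. It also shows how to design an expansion whose mixing time does not grow with $n$.

Section 2 defines the posterior and the relevant scores. Section 3 describes the samplers, states the main theorems and relates them to earlier work. Section 4 applies them to continuous, ordinal and mixed data, and Section 5 is a discussion. Proofs are in the appendices.

\section{The Gaussian copula factor model}

Throughout, $p$ and $k$ are fixed. The loadings are identified by fixed zeros and sign constraints, and $\theta\in\Theta\subset\mathbb R^d$ lists the free entries, with $\Theta$ open. Let $\bm C(\theta)$ be the correlation matrix of $\bm\Sigma=\bm{\Lambda\Lambda}'+\bm I$. The data follow \eqref{eq:model} at a value $\theta_0$ such that, for some $c>0$,
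\begin{equation}
|\bm C(\theta)-\bm C(\theta_0)|\ge c\min(|\theta-\theta_0|,1)\qquad\text{for all }\theta\in\Theta.\label{eq:ident}
\end{equation}
For lower triangular loadings with positive diagonal this follows from the row deletion condition of \cite{ar}, under which $\theta$ is a smooth function of $\bm C$ near $\bm C(\theta_0)$.

Let $\bm H$ and $\bm Z$ have rows $\bm\eta_i$ and $\bm z_i$, and let $\omega$ denote any hyperparameters. The posterior $\Pi$ is the joint law of $(\theta,\omega,\bm H,\bm Z)$ under the prior and the model, conditioned on
\[
\bm Z\in\mathcal D(\bm Y)=\{\bm Z: y_{ij}<y_{i'j}\Rightarrow z_{ij}<z_{i'j}\}.
\]

\subsection{Marginal Distributions}

Each variable is either \emph{continuous}, meaning that $g_j$ is strictly increasing, or \emph{ordinal}, meaning that $g_j$ is a nonconstant step function with finitely many cutpoints $\tau_{j1}<\tau_{j2}<\cdots$. The intervals between cutpoints are \emph{cells}. A \emph{level} of variable $j$ is the set of rows sharing one observed value. A continuous variable thus has $n$ levels.

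If the $g_j$ were known, one row of data would reveal $z_j$ for continuous $j$ and the cell of $z_j$ for ordinal $j$. Call this observation $X=X(\bm z)$, and let $\dot\ell(X)$ be its score for $\theta$ at $\theta_0$. Replacing $g_j(z)$ by $g_j(z+vh(z))$ gives, at $v=0$, the score
\begin{equation}
b_jh=E\{h(z_j)\epsilon_j-h'(z_j)\mid X\}.\label{eq:bj}
\end{equation}
Let $\N_2$ be the closed span in $L^2$ of the $b_jh$, for all $j$ and $h\in C_c^\infty$. This is the nuisance tangent space for unknown margins. We call the components of the projection of $\dot\ell$ on $\N_2$ the \emph{least favorable directions}. Integration by parts gives
\begin{equation}
E\{h(z_j)\epsilon_j-h'(z_j)\}^2=Eh(z_j)^2+Eh'(z_j)^2,\label{eq:sob}
\end{equation}
so $\N_2$ also contains $b_jh$ for Lipschitz $h$.

\section{Prior Specification and Posterior Computation}

\subsection{Prior Specification}

We assume that the prior is proper, that $\theta$ has a density which is continuous and positive at $\theta_0$, and that the law of $\omega$ given $\theta$ is continuous in total variation at $\theta_0$. Normal priors qualify. By Scheff\'e's lemma, so does the generalized double Pareto prior of \cite{murray} in its scale mixture form.

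\subsection{Parameter-Expanded Gibbs Sampling}

A sweep of the \emph{plain sampler} consists of the following steps.

\textbf{Augmented data:} For each variable, visit its levels in increasing order and draw the latent values in each level from their full conditional. They are independent truncated $N(\mu_{ij},1)$ variables, where $\mu_{ij}=(\bm\Lambda\bm\eta_i)_j$.

\textbf{Loadings:} Draw $\theta$ given $(\omega,\bm H,\bm Z)$.

\textbf{Hyperparameters and scores:} Draw $(\omega,\bm H)$ given $(\theta,\bm Z)$.

The \emph{PX sampler} changes the loadings step. It draws $\theta$ and the norms of the columns of $\bm Z$ jointly, given $\omega$, $\bm H$ and the directions of the columns. These are the gamma and normal draws of \cite{murray}, with two conventions which make the step an exact conditional draw: each column is divided by its working scale, and the two draws are repeated together if a sign constraint fails.

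The \emph{hinge sampler} appends one new step to either sampler.

\textbf{Hinge:} For each $j$, draw a knot $a\sim N(0,1)$ and let $I=\{i:z_{ij}>a\}$. If $I$ is nonempty, draw $v>0$ from the density proportional to
\begin{equation}
v^{|I|-1}\exp\Big[-\frac12\sum_{i\in I}\{a+v(z_{ij}-a)-\mu_{ij}\}^2\Big],\label{eq:hinge}
\end{equation}
and replace $z_{ij}$ by $a+v(z_{ij}-a)$ for $i\in I$.

The hinge map preserves order. The step draws the length of $(z_{ij}-a)_{i\in I}$ given its direction and everything else, so it preserves $\Pi$. It is a group move in the sense of \cite{liusab}. The density \eqref{eq:hinge} is log-concave and is determined by $|I|$ and two sums, so the step costs $O(n)$ for each variable.

\subsection{Posterior Inference from a Finite Run}

For each sampler let $\N_0$ be the closed span of the scores \eqref{eq:bj} of the transformations used in its expansion. For the plain sampler $\N_0=\{0\}$. For the PX sampler it is spanned by the $b_j\mathrm{id}$, where $\mathrm{id}(z)=z$. For the hinge sampler it contains $b_j(\cdot-a)_+$ for all $j$ and $a$. Since
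\begin{equation}
h(z)=\int h''(a)(z-a)_+\,da\qquad(h\in C_c^\infty),\label{eq:dense}
\end{equation}
it follows from \eqref{eq:sob} that $\N_0=\N_2$ for the hinge sampler. Any dense set of knots gives the same closed span.

Let $\N_1$ be the sum of $\N_0$ and the scores for the cutpoints, so that $\N_0\subset\N_1\subset\N_2$. For $s=0,1,2$ let $\ell_s$ be the residual of $\dot\ell$ after projection on $\N_s$, and put
\[
V_s=(E\ell_s\ell_s')^{-1},\qquad D_s(\bm Z)=V_s\,n^{-1/2}\sum_{i=1}^n\ell_s(X(\bm z_i)),\qquad u=\sqrt n(\theta-\theta_0).
\]
The inverses exist by Lemma \ref{lem:normal} below. We have $V_0\le V_1\le V_2$, and $V_2$ is the semiparametric variance bound. Let $\hat u$ be the coordinatewise posterior median of $u$. An initial law for the state is \emph{$M$-warm} if its density with respect to $\Pi$ is at most $M$. We write $a_n\ll b_n$ for $a_n/b_n\to0$.

\begin{thm}\label{thm:run}
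The total variation distance between the posterior of $u$ and $N(\hat u,V_2)$ tends to zero in probability. Run any of the three samplers for $T=T_n$ sweeps from an $M$-warm start, with $M$ fixed, and let
\[
s=0\ \text{ if }\ 1\ll T\ll n,\qquad s=1\ \text{ if }\ n\ll T\ll n^2,\qquad s=2\ \text{ if }\ n^2\ll T.
\]
Then the bounded Lipschitz distance between the empirical distribution of $u^{(1)},\dots,u^{(T)}$ and
\[
N\big(D_s(\bm Z^{(0)}),\,V_s\big)
\]
tends to zero in probability. If the initial law is $\Pi$, then $D_s(\bm Z^{(0)})-\hat u$ converges in distribution to $N(0,V_2-V_s)$.
\end{thm}

The proof is in Appendix A. When $V_s\ne V_2$, credible intervals for $b'\theta$ computed from the run have their length multiplied by $(b'V_sb/b'V_2b)^{1/2}$, even if the chain starts in equilibrium. The missing variance appears in the center. The two halves of such a run have the same limiting distribution, so comparing them will not reveal the error.

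Let $t_n(M,\varepsilon)$ be the least $T$ such that, from every $M$-warm start, the law of $\theta^{(T)}$ is within $\varepsilon$ of its posterior in total variation. This is a function of the data. Put
\[
s^*=\min\{s:V_s=V_2\}.
\]
Equivalently, $s^*$ is the least $s$ for which $\N_s$ contains the least favorable directions.

\begin{thm}\label{thm:mix}
For each sampler, and all $M\ge1$ and $\varepsilon>0$,
\[
t_n(M,\varepsilon)=O_P(n^{s^*}).
\]
If $s^*\ge1$, $M\ge3$ and $\varepsilon$ is small enough, then also $n^{s^*}/t_n(M,\varepsilon)=O_P(1)$. Hence the mixing time is bounded in probability for all $M$ and $\varepsilon$ if and only if $\N_0$ contains the least favorable directions. For the hinge sampler this holds for every combination of continuous and ordinal margins.
\end{thm}

This proof is also in Appendix A. It shows in addition that the empirical distribution of a run approaches the posterior whenever $T\gg n^{s^*}$. For the hinge sampler any $T\to\infty$ will do. From a warm start, and once the columns are sorted, its cost for a fixed accuracy is therefore $O_P(n)$.

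\subsection{Relationship to existing results}

The closest computational result is that of \cite{kamatani} for cumulative link regression. He shows that data augmentation degenerates on the $n^{-1/2}$ scale, and that a working scale repairs this when there are few categories but not when there are many. His nuisance parameter is finite-dimensional, and his criterion concerns all parameters, including the cutpoints. \cite{az24} use posterior asymptotics to bound warm-start mixing times in parametric hierarchical models, and \cite{az25} treat high-dimensional probit regression. With zero loadings, the updates of a continuous column are those of the adjacent walk on the simplex, whose relaxation time has order $n^2$ \citep{cll}. The scale $n^2$ is thus expected for the latent values. Our concern is whether the loadings inherit it, and how to prevent that.

On the statistical side, \cite{hnw} prove local asymptotic normality of the rank likelihood for continuous margins and show that normal margins with unknown variances are least favorable; see also \cite{segers}. For transformed regression, \cite{br} treat continuous outcomes and \cite{hb} treat binary ones. \cite{fg} obtain posterior concentration for mixed margins under a high-level assumption. We prove the normal approximation in Theorem \ref{thm:run} directly, since it is needed to identify the target of the samplers.

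\section{Application: Continuous, Ordinal and Mixed Data}

Theorem \ref{thm:mix} reduces the order of the mixing time to a comparison of information matrices. All three orders occur.

\begin{thm}\label{thm:cases}
\begin{enumerate}
\item[(a)] If all variables are continuous, then $s^*=2$ for the plain sampler and $s^*=0$ for the PX sampler.
\item[(b)] Suppose that exactly one variable is ordinal and that its latent correlation with each other variable is nonzero. Then $s^*=2$ for both samplers.
\item[(c)] If all variables are ordinal, then $s^*\le1$ for both samplers. If they are all binary with nonzero cutpoints, then $s^*=0$ for the PX sampler. There are one-factor models with three-level variables in which $s^*=1$ for both samplers.
\end{enumerate}
\end{thm}

The proof is in Appendix B. By (a), for continuous data the expansion of \cite{murray} gains a factor of order $n^2$. The reason is that its working scales are exactly the least favorable parameters found by \cite{hnw}. By (b), adding one binary variable is enough to make a least favorable transformation nonlinear, and the order returns to $n^2$. The hinge step restores a bounded mixing time.

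\section{Discussion}

We have found the exact order of the number of sweeps needed for inference on the loadings, the distribution produced by shorter runs, and an expansion which removes the dependence on $n$. The results suggest choosing working parameters in other semiparametric models by first computing the least favorable submodel.

Several limitations remain. The upper bounds assume a warm start, and we have not analyzed the usual initialization at normal scores. The constants depend on $p$, $k$, $\theta_0$ and the cutpoints, and the proof does not make them explicit. Margins with infinitely many atoms, or with both atoms and a continuous part, are not covered. Finally, the practical size of the error in a short run is set by $V_2-V_s$, which may be small even when it is nonzero.

\appendix

\section{Proof of Theorems 1 and 2}

We first embed the posterior in an ordinary Bayesian model. We then show that any function which the chain nearly conserves is nearly unchanged by certain small deformations of the latent data. Conditionally on such functions, $u$ is asymptotically $N(D_s,V_s)$. Finally we show that $D_s$ is itself nearly conserved.

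Let $P$ be the law of a row $(\bm\eta,\bm z)$ under $\theta_0$, with density $\mathsf p$. Let $\mathsf p_j$ and $\sigma_j^2$ be the density and variance of $z_j$. Put $\G\varphi=n^{-1/2}\sum_i\{\varphi(\bm\eta_i,\bm z_i)-P\varphi\}$, and write $L_0^2$ for centered square integrable functions. Constants $c,C$ may change between lines. Standard facts on contiguity, local asymptotic normality and empirical processes are as in \citet[Chapters 6, 7, 19, 21 and Lemma 25.14]{vdv}.

\subsection{An auxiliary model}

With ties, the extended rank likelihood is not the probability of the observed ranks \citep{hoff,hb}. It becomes one if the category counts are fixed in advance. Let $m=(m_{jr})$ contain one cumulative count for each cutpoint. Let $R=R(\bm Z,m)$ record the ranks in each continuous column, together with the levels obtained by cutting each sorted ordinal column after positions $m_{jr}$. The ranks and ties of $\bm Y$ form one value of $R$. This value determines $m$, and for that $m$ it occurs exactly when $\bm Z\in\mathcal D(\bm Y)$, up to a null set. So if the state is drawn from the prior and the model, and $m$ is drawn independently, the law of the state given $R$ is $\Pi$.

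Fix a large $B$, put $q_{jr}=P(z_j\le\tau_{jr})$, and take $m$ uniform on
\[
\mathcal M=\{m:|m_{jr}-nq_{jr}|\le B\sqrt n\text{ for all }j,r\}.
\]
For continuous $j$ set $q_{j1}=1/2$ and $m_{j1}=\lfloor n/2\rfloor$. Let $N_{jl}$ count the rows whose ranks in columns $j,l$ are at most $m_{j1},m_{l1}$. Let $\varrho_{jl}(\theta)$ be the bivariate Gaussian copula with correlation $c_{jl}(\theta)$, evaluated at $(q_{j1},q_{l1})$. The event
\[
A=\{m\in\mathcal M,\ |N_{jl}-n\varrho_{jl}(\theta_0)|\le3B\sqrt n\text{ for all }j<l\}
\]
depends only on $R$. Under $\theta$, replacing sample quantiles by population quantiles bounds $|N_{jl}-n\varrho_{jl}(\theta)|$ by $2B\sqrt n$ plus three absolute binomial deviations. The copula has a positive derivative in the correlation. Hence Hoeffding's inequality and \eqref{eq:ident} give, uniformly in $m\in\mathcal M$,
\begin{equation}
P_{\theta_0}(A\mid m)\ge\tfrac12,\qquad P_\theta(A\mid m)\le C\exp\{-cn\min(|\theta-\theta_0|^2,1)\}.\label{eq:test}
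\end{equation}
For the actual data, the probability of $A$ tends to one as $B\to\infty$, uniformly in $n$.

Let $Q$ be the auxiliary model conditioned on $A$. Under $Q$ the law of the state given $R$ is still $\Pi$, so every step of the samplers preserves $Q$. Define also a reference law $P_*$ with the following independent components: $m$ is uniform on $\mathcal M$, $\omega$ has its prior law given $\theta_0$, the rows are drawn from $P$, and $u\sim N(0,\bm I)$. Let $L_n(u)$ be the likelihood ratio of $(\bm H,\bm Z)$ under $\theta_0+u/\sqrt n$ against $\theta_0$.

\begin{lem}\label{lem:aux}
\begin{enumerate}
\item[(a)] There are constants $c_n$, bounded away from $0$ and $\infty$, such that for uniformly bounded $f_n$,
\[
\lim_{J\to\infty}\limsup_n\Big|Qf_n-c_n\int_{|u|\le J}E_*\{f_n\one_AL_n(u)\mid u\}\,du\Big|=0.
\]
\item[(b)] $Q(E_n)\to0$ if and only if $P_*(E_n\cap A)\to0$.
\item[(c)] For a small neighborhood $U$ of $\theta_0$ and $f\ge0$,
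\[
Qf\le C\sup_{\theta\in U,\,m\in\mathcal M}\{E_\theta(f^2\mid m)\}^{1/2}+Ce^{-cn}\sup f.
\]
\item[(d)] If $E_n$ depends only on $R$, and $Q(E_n)\to0$ for every large $B$, then the probability of $E_n$ for the actual data tends to zero.
\end{enumerate}
\end{lem}

\begin{proof}
By \eqref{eq:test} and local asymptotic normality, $A$ has probability of exact order $n^{-d/2}$ in the auxiliary model, and $u$ is tight under $Q$. Changing variables to $u$ and using the continuity of the prior gives (a). For bounded $u$, the ratios $L_n(u)$ are uniformly integrable and bounded away from zero in probability, which gives (b). For (c), apply Cauchy--Schwarz to $E_\theta(f\one_A\mid m)$ and integrate \eqref{eq:test} against the prior.

For (d), suppose there are $b$ cutpoints, and move them to $\tau+v/\sqrt n$ with $v$ uniform on $[0,1]^b$. Given $\bm Z$, the resulting counts equal $m$ with probability at most
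\[
\prod_{j,r}\sqrt n\,\{z_{(m_{jr}+1)j}-z_{(m_{jr})j}\}.
\]
If these gaps are all at most $J/n$, the product is at most $CJ^b/|\mathcal M|$. The gaps containing the moved cutpoints are $O_P(1/n)$. So the probability of $E_n\cap A$ with moved cutpoints is at most $CJ^bP_*(E_n\cap A)$ plus a term which is uniformly small for large $J$. By (b) it tends to zero. It therefore tends to zero for some deterministic sequence $v_n\in[0,1]^b$. The law of $X$ is differentiable in quadratic mean in the cutpoints, so contiguity gives the same conclusion at $v=0$. Now let $B\to\infty$.
\end{proof}

By (d), it suffices to prove the theorems under $Q$. Indeed the conditional probability of any event for the chain, given the data, is then a function of $R$ to which (d) applies. Passing from a stationary start to an $M$-warm start multiplies that probability by at most $M$.

\subsection{Energy}

Each elementary step $i$ acts on $L^2(Q)$ as a self-adjoint operator with $0\le K_i\le I$. A hinge step is an average of orthogonal projections over the knot, and every other step is an orthogonal projection. Define
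\[
\E_i(f)=\ip{f}{(I-K_i)f},\qquad \E(f)=\sum_i\E_i(f).
\]
The energy $\E_i(f)$ is half the mean squared change of $f$ in step $i$. Since $0\le K_i\le I$,
\begin{equation}
\|f-K_if\|^2\le\E_i(f)\le\|f\|^2-\|K_if\|^2.\label{eq:step}
\end{equation}
Let $K$ be the operator of one sweep. Parts (a) and (b) below are versions of the quantum union bound \citep{gao} and the detectability lemma \citep{aav}.

\begin{lem}\label{lem:energy}
\begin{enumerate}
\item[(a)] The mean squared change of $f$ over $T$ stationary sweeps is at most $4T\E(f)$, and so is $\|f-K^{*T}f\|^2$.
\item[(b)] $\E(Kf)\le C(\|f\|^2-\|Kf\|^2)$.
\item[(c)] Let $\gamma_n$ be uniformly bounded. Suppose that $\ip{f_n}{\gamma_n}\to0$ for every uniformly bounded sequence with $n^s\E(f_n)\to0$. If $T\gg n^s$, then $\|K^T\gamma_n\|\to0$, and the average of $\gamma_n$ over $T$ stationary sweeps tends to zero in $L^2$.
\end{enumerate}
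\end{lem}

\begin{proof}
(a) Let $S$ be $K^T$ or $K^{*T}$, and let $f=f_0,f_1,\dots$ be the results of applying its factors $K_{i_1},K_{i_2},\dots$ in turn. By Cauchy--Schwarz and \eqref{eq:step},
\[
a:=\ip{f}{f-Sf}=\sum_t\ip{f}{(I-K_{i_t})f_{t-1}}\le\{T\E(f)\}^{1/2}(\|f\|^2-\|Sf\|^2)^{1/2}.
\]
Also $2a=\|f\|^2-\|Sf\|^2+\|f-Sf\|^2$. Hence $a\le2T\E(f)$, and both quantities in the statement are at most $2a$.

(b) Use the same notation for $S=K$, numbering the steps in the order in which they act on $f$. Put $e^2=\|f\|^2-\|Kf\|^2$, so that $\sum_i\E_i(f_{i-1})\le e^2$. The level steps come first in time and so act last. Each commutes with all other level steps except its two neighbors in the same column. For a level step $i$, the norm $\|(I-K_i)f_t\|$ is zero at $t=i$. A later commuting step does not increase it, and a neighboring step $t$ increases it by at most $\|f_t-f_{t-1}\|$. The level steps therefore contribute at most $4e^2$ to $\E(Kf)$.

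Let $f'$ be the function just before the level steps act. Expanding as in (a) gives $|\ip{Kf}{f'-Kf}|\le2e^2$. Thus
\[
\|f'-Kf\|^2=\|f'\|^2-\|Kf\|^2-2\ip{Kf}{f'-Kf}\le5e^2.
\]
For each of the boundedly many other steps, $\E_i(Kf)^{1/2}\le\E_i(f_{i-1})^{1/2}+\|Kf-f_{i-1}\|\le Ce$.

(c) The decrements $e_t^2=\|K^{t-1}\gamma_n\|^2-\|K^t\gamma_n\|^2$ have bounded sum, while $\sum_{n^s\le t\le T}1/t\to\infty$. Choose $t=t_n$ in this range with $te_t^2\to0$. By (b), $f_n=K^t\gamma_n$ satisfies $t\E(f_n)\to0$. By (a) and the hypothesis,
\[
\|K^T\gamma_n\|^2\le\|f_n\|^2=\ip{K^{*t}f_n}{\gamma_n}=\ip{f_n}{\gamma_n}+o(1)\to0.
\]
The second moment of the average is at most $2T^{-1}\sum_{t<T}\|\gamma_n\|\|K^t\gamma_n\|$. It tends to zero by the first assertion, applied at time $\lceil(Tn^s)^{1/2}\rceil$.
\end{proof}

\subsection{Deformations}

Consider the following vector fields on the space of one row.
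\begin{description}
\item[Type 0.] The fields $\zeta\,\partial/\partial\eta_l$ with $\zeta\in C_c^\infty(\mathbb R^{k+p})$. The fields $\zeta\,\partial/\partial z_j$, for ordinal $j$ and $\zeta\in C_c^\infty$ supported where $z_j$ lies in one open cell. If PX is used, the fields $z_j\,\partial/\partial z_j$. If the hinge is used, the fields $(z_j-a)_+\,\partial/\partial z_j$ for $a$ in some dense set.
\item[Type 1.] The fields $h(z_j)\,\partial/\partial z_j$, for ordinal $j$ and $h\in C_c^\infty(\tau_{j,r-1},\tau_{j,r+1})$. The outermost endpoints are $\pm\infty$.
\item[Type 2.] The fields $h(z_j)\,\partial/\partial z_j$, for continuous $j$ and $h\in C_c^\infty$.
\end{description}
A \emph{deformation} $\Gamma$ applies the flow of one such field $\xi$ to every row for time $v/\sqrt n$, with $v\in\mathbb R$ fixed. It leaves $(u,\omega,m)$ unchanged. The flow acts on root densities as a strongly continuous unitary group. By dominated convergence, the orbit of $\sqrt{\mathsf p}$ is differentiable in $L^2$, with score $S_\xi=-\mathrm{div}(\xi\mathsf p)/\mathsf p$. In particular, the image of $P_*$ under $\Gamma$ is contiguous to $P_*$.

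Call a uniformly bounded sequence $f_n(m,\omega,\bm H,\bm Z)$ \emph{$s$-invariant} if $f_n\circ\Gamma-f_n\to0$ in $P_*$-probability for every deformation of type at most $s$. Every deformation preserves $R$ with probability tending to one. For fields supported in a cell, this holds because the order statistics at the cuts converge to the cutpoints. Thus bounded functions of $R$ are $2$-invariant.

\begin{lem}\label{lem:normal}
The matrices $E\ell_s\ell_s'$ are nonsingular, and $D_s\circ\Gamma-D_s\to0$ in $P_*$-probability for deformations of type at most $s$. Let $\gamma_n(u,D,R)$ be uniformly bounded and uniformly Lipschitz in $D$, with mean zero under $u\sim N(D,V_s)$ for all $D$ and $R$. Then, for every $s$-invariant $f_n$,
\[
Q\{f_n\,\gamma_n(u,D_s,R)\}\to0.
\]
\end{lem}

\begin{proof}
A function $\varphi\in L_0^2(P)$ is orthogonal to $S_\xi$ for the first two families of type 0 exactly when its weak derivatives vanish in $\bm\eta$ and, within cells, in the ordinal coordinates. This says that $\varphi$ is a function of $X$. For such $\varphi$ and $\xi=h(z_j)\,\partial/\partial z_j$, we have $P(\varphi S_\xi)=P(\varphi\,b_jh)$. So the orthogonal complement of the scores of type at most $s$ consists of the centered functions of $X$ orthogonal to $\N_s$. The projection on this space of the complete-data score $S_\theta$ for $\theta$ is $\ell_s$.

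For $\varphi\in L_0^2(P)$ choose densities $\mathsf p_{n,\varphi}$ such that
\[
\sqrt n(\sqrt{\mathsf p_{n,\varphi}}-\sqrt{\mathsf p})\to\tfrac12\varphi\sqrt{\mathsf p}\quad\text{in }L^2.
\]
Let $\Psi_n(\varphi)$ be the mean of $f_n$ when the rows have this density. The Hellinger bound for products gives $\limsup|\Psi_n(\varphi)-\Psi_n(\varphi')|\le C\|\varphi-\varphi'\|$. By separability, every subsequence has a further subsequence along which $\Psi_n$ converges pointwise to a continuous $\Psi$ that does not depend on the choice of densities. A deformation carries $\mathsf p_{n,\varphi}$ to a valid choice of $\mathsf p_{n,\varphi+vS_\xi}$. Invariance and contiguity then give $\Psi(\varphi+vS_\xi)=\Psi(\varphi)$. Iterating and using continuity, $\Psi(u'S_\theta)=\Psi(u'\ell_s)$. Hence, for every fixed $u$ and every $s$-invariant sequence,
\begin{equation}
E_*\{f_nL_n(u)\}-\Psi_n(u'\ell_s)\to0.\label{eq:swap}
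\end{equation}

If $u'\ell_s=0$ for some $u\ne0$, then \eqref{eq:swap} with $f_n=\one_A$ and a large multiple of $u$ contradicts \eqref{eq:test}. This proves nonsingularity.

For $\varphi\in C_c^\infty$, Taylor expansion and the law of large numbers give
\[
(\G\varphi)\circ\Gamma-\G\varphi\to vP(\xi\cdot\nabla\varphi)=vP(\varphi S_\xi).
\]
The limit $vP(\varphi S_\xi)$ extends to all $\varphi\in L^2(P)$ by approximation, since Le Cam's third lemma controls the remainder after deformation. Taking the components of $\ell_s$ proves the claim about $D_s$.

Let $\chi$ be Lipschitz with compact support. For fixed $u$, the sequence
\[
F_n(u)=f_n\,\chi(D_s)\,\gamma_n(u,D_s,R)\one_A
\]
is now $s$-invariant. By \eqref{eq:swap} and local asymptotic normality,
\[
E_*\{F_n(u)L_n(u)\}=E_*\big\{F_n(u)\exp(u'V_s^{-1}D_s-\tfrac12u'V_s^{-1}u)\big\}+o(1).
\]
Here we used that the likelihood ratios are uniformly integrable and that the exponential is bounded on the support of $\chi$. As a function of $u$, the exponential is proportional to the $N(D_s,V_s)$ density. So the integral of the expectation on the right over $|u|\le J$ tends to zero as $J\to\infty$, uniformly in $n$. Lemma \ref{lem:aux}(a) and dominated convergence give $Q\{f_n\chi(D_s)\gamma_n\}\to0$. Since $D_s$ is tight under $Q$, we may remove $\chi$.
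\end{proof}

\subsection{Small energy implies invariance}

Write $\E_{jr}$ for the energy of the step at level $r$ of variable $j$. In the next two lemmas $|f_n|\le1$. We say that $f_n$ \emph{ignores} a block of latent values if it differs by $o_Q(1)$ from its conditional mean given $R$ and the rest of the state. We write $f=f_n$ and drop the column index within the proofs.

\begin{lem}\label{lem:ord}
If $j$ is ordinal and $n\{\E_{jr}(f_n)+\E_{j,r+1}(f_n)\}\to0$, then $f_n$ ignores the union of levels $r$ and $r+1$.
\end{lem}

\begin{proof}
Condition on everything outside the two blocks of latent values, which we call $Z_-$ and $Z_+$. They are confined to an interval $(x_-,x_+)$. Let $a=\max Z_-$ and $b=\min Z_+$. Then $Z_-,a,b,Z_+$ is a Markov chain, and $(a,b)$ has density $-F'(a)G'(b)\one(a<b)/c_0$, where $c_0$ normalizes and
\[
F(x)=\prod_{\text{level }r}\{\Phi(x-\mu_i)-\Phi(x_--\mu_i)\},\qquad
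G(x)=\prod_{\text{level }r+1}\{\Phi(x_+-\mu_i)-\Phi(x-\mu_i)\}.
\]
Let $e=E\Var(f\mid Z_-)+E\Var(f\mid Z_+)$ be the conditional energy, so that $ne\to0$ in probability. Put
\[
\alpha(a)=E\{E(f\mid Z_+)\mid Z_-\},\qquad \beta(b)=E\{\alpha(a)\mid Z_+\}=\frac1{F(b)}\int_{x_-}^b\alpha\,dF.
\]
The triangle inequality gives $E(f-\alpha)^2\le2e$ and $E(\alpha-\beta)^2\le9e$.

Let $h_-=F'/F$ and $h_+=-G'/G$. Then $\beta'=h_-(\alpha-\beta)$, and the derivative in $x$ of $\int_{x_-}^x\{\alpha-\beta(x)\}^2dF$ is $(\alpha-\beta)^2F'$. Integration by parts therefore yields
\[
E\{\alpha(a)-\beta(b)\}^2=\int\beta'^2\,\frac{FG}{c_0h_-}\,dx.
\]
The density of $b$ is $\rho=FGh_+/c_0$. Since $FG$ is log-concave, its minimum on an interval is at an endpoint. For a conditionally independent copy $\tilde b$ of $b$, Cauchy--Schwarz gives
\begin{equation}
\{\beta(b)-\beta(\tilde b)\}^2\le9e\,|b-\tilde b|\,\Big(\sup h_-\Big)\max_{x\in\{b,\tilde b\}}\frac{h_+(x)}{\rho(x)},\label{eq:hardy}
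\end{equation}
where the supremum is over the interval between $b$ and $\tilde b$.

By Lemma \ref{lem:aux}(b), $b$ and $\tilde b$ are within $O_Q(n^{-1/2})$ of $\tau_r$. Also $1/\rho(b)=O_Q(n^{-1/2})$, because the probability that $|b-\tau_r|\le J/\sqrt n$ and $\rho(b)\le\varepsilon\sqrt n$ is at most $2J\varepsilon$. The same holds for $\tilde b$. With probability tending to one, $x_\pm$ stay a fixed distance from $\tau_r$. For fixed $c>0$ we have $\Phi'(y)/\{\Phi(y)-\Phi(y-c)\}\le C(1+|y|)$. Hence $h_\pm\le C\sum_i(1+|\mu_i|)=O_Q(n)$ near $\tau_r$. So \eqref{eq:hardy} is $O_Q(ne)=o_Q(1)$. Two conditionally independent values of $f$ thus differ by $o_Q(1)$, which proves the claim.
\end{proof}

For continuous variables we use the following consequence of \citet[Section 2.2]{caputo}.

\begin{caputo}
Let $\nu$ be uniform on the vectors $\Delta\in\mathbb R_+^N$ with a given sum. Let $\Delta^{ii'}$ be obtained by redrawing $(\Delta_i,\Delta_{i'})$ uniformly given its sum. Then, for $f\in L^2(\nu)$,
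\[
\Var_\nu f\le\tfrac32\mathcal F(f),\qquad \mathcal F(f)=\frac1N\sum_{i<i'}E_\nu\{f(\Delta^{ii'})-f(\Delta)\}^2.
\]
\end{caputo}

\begin{lem}\label{lem:cont}
If $j$ is continuous and $n^2\sum_r\E_{jr}(f_n)\to0$, then for each $\delta\in(0,1/2)$, $f_n$ ignores the latent values with ranks strictly between $r_0=\lfloor\delta n\rfloor$ and $r_0+N=\lfloor(1-\delta)n\rfloor$.
\end{lem}

\begin{proof}
Condition on the rest, and call the conditional law $\pi$. Let $e_l$ be the conditional energy at rank $r_0+l$ and let $e=\sum_le_l$, so that $n^2e\to0$ in probability. Put
\[
z(t)=\sigma\Phi^{-1}(t),\qquad t_l=\Phi(z_{(r_0+l)}/\sigma),\qquad\Delta_l=t_l-t_{l-1},\qquad\kappa=1-\sigma^{-2}.
\]
Let $\nu$ be the uniform law on $t_0<\dots<t_N$ with the endpoints fixed. Let $\bar t$ be its mean and put $\Omega(t)=\sqrt n\max_l|t_l-\bar t_l|$. Then $d\pi/d\nu=\exp(W)/c_0$, with
\[
W(t)=\sum_{l=1}^{N-1}w_l(t_l)-\text{const},\qquad w_l(t)=\mu_lz(t)-\kappa z(t)^2/2,
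\]
where $\mu_l$ is the mean for the row of rank $r_0+l$. Choose the constant so that $\nu W=0$. Jensen's inequality gives $c_0\ge1$.

\emph{Step 1: the size of $W$.} Under $P_*$,
\[
\mu_l=\kappa z(t_l)+\zeta_l+O(|u||\bm\eta_l|/\sqrt n),
\]
where the $\zeta_l$ are independent centered normal variables, independent of the column. Also $\Omega(t)=O_P(1)$, and $(t_0,t_N)\to(\delta,1-\delta)$. Therefore
\[
a_l:=w_l'(\bar t_l)=z'(\bar t_l)\zeta_l+a_l^\circ,\qquad\sum_l|a_l^\circ|=O_P(\sqrt n).
\]
Conditioning on the column shows that $\sum_la_l(t_l-\bar t_l)=O_P(1)$, and Kolmogorov's inequality bounds the partial sums of the $a_l$ by $O_P(\sqrt n)$. These bounds pass to $Q$ by Lemma \ref{lem:aux}(b). With arbitrarily high probability, then, the endpoints are near $\delta$ and $1-\delta$, and
\[
\max_l\Big|\sum_{i\le l}a_i\Big|\le C\sqrt n,\qquad\sum_l(1+\mu_l^2)\le Cn,\qquad\max_l|\mu_l|\le\log n.
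\]
These conditions involve only the conditioning variables, and we assume them from now on. Since $|w_l'|+|w_l''|\le C(1+|\mu_l|)$, for every $t$ and every interval $I$ of indices,
\begin{equation}
\Big|\sum_{l\in I}w_l'(t_l)\Big|\le C\sqrt n\{1+\Omega(t)\}.\label{eq:partial}
\end{equation}
All moments of $\Omega$ are bounded under $\nu$. Taylor expansion thus gives $W(t)=\sum_la_l(t_l-\bar t_l)+O(1+\Omega(t)^2)$, so $W=O_Q(1)$. As $\pi(W\le J)\le\exp(J)/c_0$, it follows that $c_0=O_Q(1)$.

Redrawing $(\Delta_i,\Delta_{i'})$ shifts $t_i,\dots,t_{i'-1}$ by a common amount of size at most $\Delta_i+\Delta_{i'}$. By \eqref{eq:partial}, it changes $W$ by at most
\[
C\sqrt n(\Delta_i+\Delta_{i'})\{1+\Omega(t)+\Omega(t^{ii'})\}.
\]
Hence $\mathcal F(W)\le C$, and so $\nu W^2\le C$.

\emph{Step 2: comparison of moves.} We use a path argument in the manner of \cite{dsc}. Let $\mathcal G$ be the set on which
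\[
\max_l\Delta_l\le n^{-1}\log^2n,\qquad n\sum_l\Delta_l^2\le C_1,\qquad\Omega\le\log n.
\]
For large $C_1$, the exponential representation of spacings and the Dvoretzky--Kiefer--Wolfowitz inequality give $\nu(\mathcal G^c)=o(1/n)$.

Realize the move $t\to t^{ii'}$ as follows. Carry $\Delta_i$ to position $i'-1$ by adjacent swaps, redraw it together with $\Delta_{i'}$, and carry its new value $\tilde\Delta_i$ back. There are at most $2N$ steps. Each preserves $\nu$ and changes one $t_l$, and each index $l$ is used at most twice. In any intermediate configuration $\tilde t$, the difference $\tilde t_l-t_l$ equals $\Delta_{l+1}-\Delta_i$ on one interval of indices, $\tilde\Delta_i-\Delta_i$ on another, and zero elsewhere. For $t\in\mathcal G$, Taylor expansion, \eqref{eq:partial} and Cauchy--Schwarz give
\[
|W(\tilde t)-W(t)|\le C\sum_l(1+|\mu_l|)\Delta_{l+1}+Cn^{-1/2}\log^3n+Cn^{-1}\log^4n\le C.
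\]
Moreover $W$ varies by $o(1)$ as one coordinate of $\tilde t$ ranges between its neighbors.

Suppose also that $W(t)\ge-2J$. Then at every step of the path, $d\pi/d\nu\ge\exp(-2J-C)/c_0$ over the whole range of the coordinate $t_l$ being changed. This is a property of the other coordinates alone. Given them, the mean squared change of $f$ under either a swap or a redraw is at most four times its conditional $\nu$-variance. Since a variance is the minimum mean squared deviation from a constant, the step contributes at most $Cc_0\exp(2J)e_l$. Cauchy--Schwarz along the path gives
\begin{equation}
E_\nu\big[\one(t\in\mathcal G,\,W(t)\ge-2J)\{f(t^{ii'})-f(t)\}^2\big]\le Cc_0\exp(2J)\,Ne.\label{eq:path}
\end{equation}

\emph{Step 3: a cutoff.} Let $\chi$ equal $0$ for $W\le-2J$ and $1$ for $W\ge-J$, and be linear in $W$ in between. By Step 1, $\mathcal F(\chi)$ and $\nu(\chi\ne1)$ are at most $C/J^2$. The change of $f\chi$ in a move $t\to t'$ is
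\[
\chi(t)\{f(t')-f(t)\}+f(t')\{\chi(t')-\chi(t)\}.
\]
Applying Caputo's theorem to $f\chi$ and using \eqref{eq:path}, we obtain
\[
\Var_\nu f\le Cc_0\exp(2J)\,n^2e+C/J^2+o(1).
\]
Letting $n\to\infty$ and then $J\to\infty$ shows that $\Var_\nu f\to0$ in probability. Finally,
\[
\pi(|f-\nu f|>\varepsilon)\le\exp(J)\,\varepsilon^{-2}\Var_\nu f+\pi(W>J),
\]
and $W=O_Q(1)$. This proves the claim.
\end{proof}

\begin{lem}\label{lem:inv}
Let $f_n$ be uniformly bounded with $n^s\E(f_n)\to0$. Every subsequence has a further subsequence along which $f_n$ differs by $o_Q(1)$ from an $s$-invariant sequence.
\end{lem}

\begin{proof}
Set all functions to zero off $A$ and when $\theta\notin\Theta$. Suppose that $f_n-f_n'=o_Q(1)$ and that $f_n'\circ\Gamma=f_n'$ with $P_*$-probability tending to one. Lemma \ref{lem:aux}(b) and the contiguity of the deformed law then give $f_n\circ\Gamma-f_n\to0$ in $P_*$-probability.

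For a field of type 0, take $f_n'=K_if_n$, where $i$ is the corresponding step: the scores step, an ordinal level step, the PX step, or the hinge step with knot $a$. In the last case, pass first to a subsequence along which the energy tends to zero for almost every knot.

With probability tending to one, a deformation of type 1 changes only two adjacent levels. Likewise one of type 2 changes only the block in Lemma \ref{lem:cont}, if $\delta$ is small. For these, take $f_n'$ to be the conditional mean provided by Lemma \ref{lem:ord} or \ref{lem:cont}.

Finally, the loadings step turns $f_n$ into a function which does not depend on $\theta$ and differs from $f_n$ by $o_Q(1)$. By contiguity again, this function is $s$-invariant.
\end{proof}

\subsection{The center moves slowly}

\begin{lem}\label{lem:slow}
There is a function $\tilde u$ of $R$ with $D_2-\tilde u=o_Q(1)$. If $s\in\{0,1\}$ and $T\ll n^{s+1}$, then for the stationary chain and every $\varepsilon>0$,
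\[
\max_{t\le T}\Pr\{|D_s(\bm Z^{(t)})-D_s(\bm Z^{(0)})|>\varepsilon\}\to0.
\]
\end{lem}

\begin{proof}
The functions $zh(z)/\sigma_j^2-h'(z)$, for $h\in C_c^\infty$, are dense in $L_0^2(\mathsf p_j)$ and have squared norm $Eh^2/\sigma_j^2+Eh'^2$. By \eqref{eq:sob}, sending such a function to $h(z_j)\epsilon_j-h'(z_j)$ defines a bounded operator $A_j:L_0^2(\mathsf p_j)\to L_0^2(P)$. We claim that every centered square integrable function $\varphi$ of $X$ satisfies
\begin{equation}
\G\varphi=(\text{a function of }R)+\sum_j\G(A_j^*\varphi)+o_Q(1),\label{eq:rank}
\end{equation}
and that $A_j^*\varphi$ is constant on cells for ordinal $j$.

First let $\varphi$ be the centered indicator of $\{\bm z\le\bm x\}$, where $x_j$ is a cutpoint or $\infty$ for ordinal $j$. Infinite coordinates are omitted below. Put $q_j=P(z_j\le x_j)$ and $\kappa_j=P(z_l\le x_l\text{ for }l\ne j\mid z_j=x_j)$. Integration by parts gives
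\[
A_j^*\varphi=\kappa_j\{\one(z_j\le x_j)-q_j\}.
\]
Let $r_j$ be the count in $m$ belonging to $x_j$ if $j$ is ordinal, and $\lfloor nq_j\rfloor$ otherwise. The number $N$ of rows with rank at most $r_j$ in every column is a function of $R$. Equicontinuity of the empirical process and the expansion of sample quantiles give, under $P_*$,
\[
\frac{N-nP(\bm z\le\bm x)}{\sqrt n}=\G\varphi+\sum_j\kappa_j\Big\{\frac{r_j-nq_j}{\sqrt n}-\G\one(z_j\le x_j)\Big\}+o_P(1).
\]
This is \eqref{eq:rank}. Such indicators span a dense subspace. The claim follows from the boundedness of $A_j^*$, the identity $E_*(\G\varphi)^2=P\varphi^2$ and a diagonal argument.

Now let $\varphi$ be a component of $\ell_s$ and put $a_j=A_j^*\varphi$. If $\N_s=\N_2$, every $a_j$ is zero. This proves the first assertion, and the second for the hinge sampler. If $s=1$, then $a_j=0$ for ordinal $j$. If PX is used, then $a_j$ is orthogonal to $z^2/\sigma_j^2-1$. By Lemma \ref{lem:energy}(a), it remains to approximate $\G a_j$, to any accuracy in probability, by a function of $R$ plus a bounded function. The latter must have energy $O(n^{-2})$ for continuous $j$ and $O(n^{-1})$ for ordinal $j$.

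For continuous $j$, approximate $a_j$ in $L^2$ by a smooth $a$ with compactly supported derivative. In the PX case keep the orthogonality, which reads $E\{z_ja'(z_j)\}=0$. With $x_r=\sigma_j\Phi^{-1}(r/(n+1))$ and $\alpha_r=a'(x_r)/n$, Taylor expansion gives
\begin{equation}
\G a=\sqrt n\sum_r\alpha_r(z_{(r)j}-x_r)+o_Q(1).\label{eq:L}
\end{equation}
For ordinal $j$, write $a_j=\sum_lc_l\{\one(z\le\tau_{jl})-q_{jl}\}$. Then \eqref{eq:L} holds for $a=a_j$ up to a function of $m$. Its only terms are at $r=m_{jl}$, with $x_r=\tau_{jl}$ and $\alpha_r=-c_l\mathsf p_j(\tau_{jl})$.

For the plain sampler, truncate the statistic in \eqref{eq:L} to $[-J,J]$. For the PX sampler, orthogonality gives $\sum_r\alpha_rx_r=O(1/n)$ in both cases, and we truncate instead the scale-invariant statistic
\[
\sqrt n\sum_r\alpha_rz_{(r)j}\Big/\sum_r\beta_rz_{(r)j}.
\]
Here $\beta_r=n^{-1}\beta(\sigma_j\Phi^{-1}(r/(n+1)))$, with $\beta\in C_c^\infty$ and $E\{z_j\beta(z_j)\}=1$. The denominator tends to one in $Q$-probability. Under any $\theta$ near $\theta_0$, it exceeds $1/2$ except with exponentially small probability. On that range the truncated ratio is Lipschitz in its numerator and denominator.

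Only the level steps of column $j$ change these statistics. Such steps preserve the auxiliary law given $(\theta,m)$, under which spacings away from the extreme ranks are $O(1/n)$ in $L^4$. In a continuous column, each of the $n$ steps therefore changes the numerator and denominator by $O(n^{-3/2})$ in $L^4$. In an ordinal column, the step at level $l$ changes $z_{(m_{jl})j}$ by at most the sum of the old and new gaps above it, and leaves the other terms of the numerator fixed. So the numerator changes by $O(n^{-1/2})$ in $L^4$. So does the denominator, since its old and new values are that close to the same constant. Lemma \ref{lem:aux}(c) now gives the required energies.
\end{proof}

\subsection{Completion of the proofs}

\begin{proof}[Proof of Theorem \ref{thm:run}]
For sets $S(R)\subset\mathbb R^d$, the function
\begin{equation}
\gamma_n=\one\{u\in S(R)\}-N(D_2,V_2)(S(R))\label{eq:gtv}
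\end{equation}
satisfies the conditions of Lemma \ref{lem:normal} with $s=2$. Take $f_n=1$, replace $D_2$ by $\tilde u$ using Lemma \ref{lem:slow}, and choose $S(R)$ to attain the total variation distance. It follows that the posterior approaches $N(\tilde u,V_2)$. Hence $\hat u-\tilde u=o_Q(1)$, and the first assertion holds.

For bounded Lipschitz $F$, put $\gamma_n=F(u-D_s)-\int F\,dN(0,V_s)$. Lemmas \ref{lem:inv} and \ref{lem:normal} verify the hypothesis of Lemma \ref{lem:energy}(c). So the average of $\gamma_n$ along the run tends to zero if $T\gg n^s$. If $T\ll n^{s+1}$, or if $D_s=D_2$, Lemma \ref{lem:slow} lets us replace $D_s(\bm Z^{(t)})$ by $D_s(\bm Z^{(0)})$ in this average. A countable convergence-determining family of $F$ gives the second assertion.

For bounded $f(R)$ and $a,b\in\mathbb R^d$, Lemma \ref{lem:normal} gives
\[
Q\{f\,e^{\mathrm ia'(u-D_s)+\mathrm ib'(D_s-\hat u)}\}=e^{-a'V_sa/2}\,Q\{f\,e^{\mathrm ib'(D_s-\hat u)}\}+o(1).
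\]
When $a=b$, the left side is $e^{-b'V_2b/2}Qf+o(1)$ by the first assertion. As $f$ may depend on $n$, we conclude that conditionally on $R$, in probability,
\begin{equation}
(u-D_s,\ D_s-\hat u)\ \Rightarrow\ N(0,V_s)\otimes N(0,V_2-V_s).\label{eq:joint}
\end{equation}
This contains the last assertion.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:mix}]
Since $\ell_2$ is a projection of $\ell_{s^*}$ with the same variance, the two are equal, and $D_{s^*}=D_2$. Thus Lemmas \ref{lem:inv}, \ref{lem:normal} and \ref{lem:energy}(c) apply to \eqref{eq:gtv} with $s=s^*$. They give $\|K^T\gamma_n\|\to0$ for $T\gg n^{s^*}$. By Theorem \ref{thm:run}, the same holds for
\[
\bar\gamma_n=\one\{u\in S(R)\}-\Pi\{u\in S(R)\}.
\]
From any $M$-warm start, the error in the probability of $S(R)$ after $T$ sweeps is at most $M\,Q(|K^T\bar\gamma_n|\mid R)$. Choosing a nearly worst set for each $R$ shows that $t_n\le T$ with probability tending to one. Since $T\gg n^{s^*}$ was arbitrary, $t_n=O_P(n^{s^*})$.

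For the lower bound, put $s=s^*-1$ and choose $b$ with $\rho^2=1-b'V_sb/b'V_2b>0$. Start from $\Pi$ conditioned on $b'(D_s-\hat u)>0$. By \eqref{eq:joint}, this start is $3$-warm with probability tending to one. Let $T\ll n^{s^*}$. By Lemma \ref{lem:slow}, conditioning the stationary chain on this event at time $0$ is asymptotically equivalent to conditioning on it at time $T$. So \eqref{eq:joint} gives
\[
\Pr\{b'(u^{(T)}-\hat u)>0\mid R\}\to\frac12+\frac{\arcsin\rho}{\pi},
\]
whereas the posterior probability tends to $1/2$. Warm starts remain warm, so the worst-case distance is nonincreasing in $T$. For $\varepsilon<\pi^{-1}\arcsin\rho$ we therefore have $t_n>T$ with probability tending to one. This proves the lower bound. For the hinge sampler, $s^*=0$ by \eqref{eq:dense}.
\end{proof}

\section{Proof of Theorem 3}

\begin{proof}
The spaces $\N_0$ and $\N_1$ for the plain sampler lie in those for the PX sampler. A lower bound on $s^*$ for PX therefore applies to both.

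(a) Here $X=\bm z$ and $\N_0=\N_1$. For PX we repeat the calculation behind the result of \cite{hnw}. Each component $\varphi$ of $\ell_0$ is a centered quadratic form, so
\[
E(\varphi\,b_jh)=E\{h(z_j)\partial_j\varphi\}=c_jE\{h(z_j)z_j\}
\]
for a constant $c_j$. Taking $h=\mathrm{id}$ shows that $c_j=0$. Hence $\ell_0=\ell_2$. For the plain sampler, $\ell_1=\dot\ell$. The score for multiplying $\bm\Lambda$ by a scalar has inner product $2\tr(\bm\Sigma^{-1}\bm{\Lambda\Lambda}')$ with $\sum_jb_j\mathrm{id}$. This is positive, because \eqref{eq:ident} excludes $\bm\Lambda=0$. So $\ell_1\ne\ell_2$.

(b) Let variable $p$ be ordinal. Write $\bm x$ for the continuous latent coordinates and $\bm\Sigma_c$ for their covariance. Given $\bm x$, the ordinal variable has cumulative probabilities $\Phi(\gamma_r-\bm\beta'\bm x)$. Let $\psi_r$ be the score for $\gamma_r$ and put $\psi=\sum_r\psi_r$. For $j<p$,
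\[
b_jh=h(x_j)(\bm\Sigma_c^{-1}\bm x)_j-h'(x_j)+\beta_jh(x_j)\psi.
\]
In particular $b_j\mathrm{id}=q_j+\beta_jx_j\psi$, where $q_j=x_j(\bm\Sigma_c^{-1}\bm x)_j-1$.

Increasing the scale of row $p$ of $\bm\Lambda$ leaves $\bm\Sigma_c$ fixed and rescales $\bm\beta$ with a positive derivative. The linear combination of $\ell_1$ corresponding to this direction therefore has the form
\[
\varphi=q+\varphi^\circ,\qquad q=\sum_{j<p}d_jq_j,\qquad\varphi^\circ=\sum_{j<p}(d_j-c)\beta_jx_j\psi+\sum_ra_r\psi_r.
\]
It is nonzero by Lemma \ref{lem:normal}, and $E(\varphi^\circ\mid\bm x)=0$.

Suppose that $\ell_1=\ell_2$. Orthogonality of $\varphi$ to every $b_jh$ gives
\[
E(\partial_jq\mid x_j)=-\beta_jE(\varphi^\circ\psi\mid x_j).
\]
The left side is linear in $x_j$. The right side tends to zero as $x_j\to\infty$. Indeed $E(\psi_r^2\mid\bm x)$ has Gaussian decay in $\bm\beta'\bm x$, and given $x_j$ this index has fixed variance and a mean which is a nonzero multiple of $x_j$, since $c_{jp}\ne0$. Both sides therefore vanish, so $E(qq_j)=E(x_j\partial_jq)=0$ for every $j<p$. The Gram matrix of the $q_j$ is $\bm I+\bm\Sigma_c\circ\bm\Sigma_c^{-1}$, where $\circ$ is the entrywise product. It is positive definite, so every $d_j$ is zero.

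Thus $\varphi$ is a combination of $\bm\beta'\bm x\,\psi$ and the $\psi_r$. It is orthogonal to the $\psi_r$, to functions of $\bm x$, and to
\[
\sum_{j<p}b_j\mathrm{id}=\sum_{j<p}q_j+\bm\beta'\bm x\,\psi.
\]
Hence it is orthogonal to itself, a contradiction.

(c) With only ordinal variables, $\N_1=\N_2$. For a binary variable with nonzero cutpoint, $b_j\mathrm{id}$ is a nonzero multiple of the cutpoint score. If all variables are of this kind, $\N_0=\N_2$ for PX.

For the last claim, take $k=1$, $p\ge3$ and equal positive loadings, with common latent correlation $c$. Give every variable the standardized cutpoints $\bm\tau=(0,1)'$. For a standard normal $z$, let $\mu_r$ and $v_r$ be the conditional means of $z$ and $z^2$ in cell $r$. Let $\bm J$ be the information for $\bm\tau$ in one margin. The joint cell probabilities are the products of the marginal ones multiplied by
\[
1+c\sum_{j<l}\mu_{y_j}\mu_{y_l}+O(c^2),
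\]
and this expansion may be differentiated in $c$ and in the cutpoints. So the information for all the cutpoints is block diagonal with blocks $\bm J$, up to $O(c)$. The cross-information between $c$ and the cutpoints of one variable is $c(p-1)(E\mu_y^2)\,\bm w+O(c^2)$, where
\[
w_r=E\Big(\mu_y\frac{\partial\mu_y}{\partial\tau_r}\Big)=\Phi'(\tau_r)(\mu_{r+1}-\mu_r)(\mu_r+\mu_{r+1}-\tau_r).
\]

Standardizing the cutpoints changes $\dot\ell$ only by scale scores. If $s^*=0$ for PX, the projection of the score for $c$ on the cutpoint scores must therefore have coefficients proportional to $\bm\tau$ in each variable. If this held for arbitrarily small $c>0$, then $\bm w$ would be proportional to $\bm{J\tau}$, whose entries are $\Phi'(\tau_r)(v_{r+1}-v_r)$. After dividing entry $r$ by $\Phi'(\tau_r)$, the two vectors are $(-0.425,\,1.049)$ and $(-0.709,\,2.234)$ to three decimals. They are not proportional. So $s^*=1$ for all small $c>0$.
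\end{proof}

\end{document}
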